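\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{keywords}{\centerline{\bf\small
Keywords}\begin{quote}\small}{\par\end{quote}\vskip 1ex}
\def\paradot#1{\vspace{1ex plus 1ex minus 0.5ex}\noindent{\bf{#1.}}}
\def\step#1{\par\vspace{0.7ex}\noindent{\it #1.}}
\def\eps{\varepsilon}
\def\qed{\hspace*{\fill}$\Box\quad$\par\vspace{1ex}}
\def\SetR{\mathbb{R}}
\def\scp{\circ}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 6mm
Prediction with Expert Advice for General Weights\\
Needs Logarithmically Many Learning Rates
\vskip 6mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Against countably many experts with complexities $k^i$, regret of
order $\sqrt{Tk^i}$ can be achieved by mixing many learning rates,
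whereas a single rate is only known to give $k^i\sqrt T$. We show that
this gap is inherent in multiplicative weighting. A master has rank
$r$ if it mixes $r$ distributions, each of which multiplies the prior
weights by arbitrary functions of the past losses, common to all
experts. The functions may be chosen anew in every step. Rank one thus
contains Hedge, Prod and Follow the Perturbed Leader with any
data-dependent rate, restarts or discounting. We determine the optimal
regret at rank $r$ up to a universal constant. Regret $\sqrt{Tk^i}$
requires rank $\Theta(\ln T)$, regret $(k^i)^\alpha\sqrt T$ with
$\frac12<\alpha<1$ requires rank $\Theta(\ln\ln T)$, and no master of
bounded rank has optimal quantile regret. For masters that only tune
learning rates we find the exact leading constant. For them, the bound
$k^i\sqrt T$ of Hutter and Poland is optimal for every infinite class
and every choice of weights.
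\end{abstract}

\begin{keywords}
Prediction with Expert Advice,
multiplicative weights,
Follow the Perturbed Leader,
general weights,
adaptive learning rate,
parameter-free learning,
quantile regret,
lower bounds.
\end{keywords}

\newpage
\section{Introduction}\label{secInt}

Most algorithms for Prediction with Expert Advice multiply the prior
weight of an expert by one factor for each observed loss. Weighted
Majority \cite{LW94}, the aggregating strategy \cite{Vov90} and Hedge
\cite{FS97} do so explicitly. Follow the Perturbed Leader (FPL)
\cite{Han57,KV03} behaves in nearly the same way when its perturbations
are exponential. The size of the factors is governed by a
\emph{learning rate}, and much effort has gone into choosing this rate
from the data. The methods include the doubling trick \cite{CB97},
self-confident tuning \cite{ACBG02}, and schemes that move the rate
both up and down \cite{REGK14,KEG14}.

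With general weights $e^{-k^i}$, the right rate depends on which expert
will turn out to be good. Hutter and Poland \cite{HP04,HP05} proved
regret $\sqrt T(k^i+2)$ for FPL, and regret of order $\sqrt{Tk^i}$ for
a hierarchy with one rate per complexity class. They expected the
better bound to hold without the hierarchy, and named two ways to get
there: showing that direct FPL is never worse than the hierarchy, or
giving each expert its own rate. The bound $\sqrt{Tk^i}$ and its
quantile version have since become the benchmark for
\emph{parameter-free} algorithms, which attain it exactly or up to small
extra terms \cite{CFH09,CV10,GSE14,KE15,LS15,OP16,CLW21,NBC21}. Each of
these algorithms uses an unbounded number of rates or gives up
multiplicative weights. To our knowledge it has not been proven that
this is necessary. The closest lower bounds concern uniform weights.
Gravin, Peres and Sivan \cite{GPS17} bound the leading constant of
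Hedge for rates that do not depend on the losses. Even-Dar et al.\
\cite{EKMW08} prove a trade-off between regret to the best expert and
regret to the average for a restricted family of algorithms, and then
circumvent it by restarts and changing rates.

In this work we determine what multiplicative weighting can achieve for
general weights. We let the master multiply the prior by
\emph{arbitrary} functions of the past losses, revise all these
functions in every step, and mix $r$ such distributions in any way. We
call $r$ the \emph{rank}. For weights such as $k^i=2\ln(i+1)$, the least
rank needed for a given guarantee is as follows
(Theorem~\ref{thRank}).
\begin{center}
\begin{tabular}{l|l}
regret against every expert $i$ & least rank\\\hline
$O(k^i\sqrt T)$ & $1$\rule{0pt}{2.7ex}\\
$O((k^i)^\alpha\sqrt T)$, \ $\frac12<\alpha<1$ &
  $(1+o(1))\ln\ln T\big/\ln\frac{\alpha}{1-\alpha}$\rule{0pt}{2.7ex}\\
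$O(\sqrt{k^iT})$ & $\Theta(\ln T)$\rule{0pt}{2.7ex}
\end{tabular}
\end{center}
So no tuning, restarting or reweighting makes a single multiplicative
weights algorithm parameter-free, and the logarithmic grids of rates in
common use have the smallest possible order of size. More precisely,
let the complexities of interest range from $\kappa$ to $K$, and put
$\Lambda=(K/\kappa)^{1/(4r)}$. The best master of rank $r$ misses the
bound $\sqrt{Tk^i}$ by a factor of order
\[
  \Lambda\big/\sqrt{\min\{r,\ln\Lambda\}}
\]
(Theorem~\ref{thPrice}), and the same holds for quantile regret. If the
master only tunes learning rates, the factor is asymptotically exactly
$\frac12(\Lambda+\Lambda^{-1})$, which $r$ constant rates already
achieve (Theorem~\ref{thSharp}). With boundedly many tuned rates, the
linear dependence on $k^i$ in \cite{HP04} is optimal for all weights on
an infinite class (Theorem~\ref{thLinear}).

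Section~\ref{secSetup} defines the rank. Sections~\ref{secPlain}
and~\ref{secGeneral} contain the two lower bound constructions, of which
the second is our main technical result. Section~\ref{secUpper} gives
upper bounds, and Section~\ref{secComb} shows that they match.
Section~\ref{secMisc} covers quantile regret and variants of the model.
We close in Section~\ref{secConc} with the scope of the results and
some open problems.

\section{Setup \& Notation}\label{secSetup}

\paradot{Setup}
The experts $i=1,2,\ldots$ have complexities
$0\le k^1\le k^2\le\ldots$ with $\sum_ie^{-k^i}\le1$. This implies
$k^i\ge\ln i$. In step $t=1,\ldots,T$, expert $i$ incurs a loss
$s_t^i\in[0,1]$. A \emph{master} knows $T$ and maps
$s_1,\ldots,s_{t-1}$ to a probability vector $p_t$. Its expected loss is
the inner product $\ell_t=p_t\scp s_t$. The subscripts $1{:}t$ and
${<}t$ denote sums over time, and
\[
  R_t^i:=\ell_{1:t}-s_{1:t}^i
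\]
is the regret against expert $i$. A master \emph{guarantees} a bound if
the bound holds for all loss sequences. We write $\|\cdot\|$ for the
Euclidean norm.

\paradot{Product distributions and rank}
A \emph{product distribution} in step $t$ is a probability vector
\begin{equation}\label{eqProd}
  g^i\;\propto\;e^{-v^i}\ \ (i\in J),\qquad g^i=0\ \ (i\notin J),
  \qquad v^i:=k^i+\sum_{t'<t}\phi_{t'}(s_{t'}^i).
\end{equation}
Here the $\phi_{t'}:[0,1]\to\SetR$ are arbitrary bounded functions, and
$J$ is a finite or infinite interval of experts. We call $v^i$ the
\emph{score} of $i$. The distribution is \emph{plain} if
$\phi_{t'}(x)=\eps x$ for all $t'$, with one learning rate $\eps\ge0$.

A master has \emph{rank $r$} if in every step and for every history
there are product distributions $g_1,\ldots,g_r$, its
\emph{components}, such that
\begin{equation}\label{eqRank}
  p_t^i\;\le\;2\,(g_1^i+\ldots+g_r^i)\qquad\forall i.
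\end{equation}
The master is \emph{plain} if the components can be taken plain. No
relation between the components of different steps is required. Every
mixture of $r$ product distributions satisfies (\ref{eqRank}), and our
upper bounds use only such mixtures. The factor 2 is there to include
FPL.

\begin{lemma}[FPL bounded by Hedge]\label{lemFPL}
Let $Z=\sum_je^{-v^j}<\infty$, and let the $q^j$ be independent
standard exponential variables. Then $i$ minimizes $v^j-q^j$ with
probability at most $2e^{-v^i}/Z$.
\end{lemma}

\paradot{Proof}
Put $z=\sum_{j\ne i}e^{v^i-v^j}$. Given $q^i=x$, the probability equals
$\prod_{j\ne i}(1-e^{v^i-v^j-x})_+\le\exp(-ze^{-x})$. Integration against
$e^{-x}dx$ gives
$\int_0^1e^{-zu}du\le\min\{1,1/z\}\le2/(1+z)=2e^{-v^i}/Z$.\qed

\paradot{Examples}
Hedge and FPL are plain masters of rank one whenever their rate is a
function of the past losses. This covers Theorems~5--8 of \cite{HP04}
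and the algorithms of \cite{REGK14,KEG14}. (An infinite rate is
absorbed by the factor 2, on replacing it by a large finite one.)
Rank one also contains the doubling trick, entropic mirror descent with
varying step sizes, discounting, sliding windows, and Prod
\cite{CBMS07}. A master that computes $r$ perturbed leaders and follows
one of them has rank $r$, however it makes this last choice. The
intervals $J$ allow each leader to be restricted to a complexity class,
as in the hierarchy of \cite{HP04}. Squint \cite{KE15} has rank $r$ if
its prior on the rate has $r$ atoms.

We use only one property of (\ref{eqProd}). Since
$g^i\le e^{-v^i}/e^{-v^h}$ for $h\in J$, an expert of noticeable
probability has an almost minimal score:
\begin{equation}\label{eqLead}
  g^i\ge e^{-\Delta}\quad\Longrightarrow\quad
  i\in J\ \mbox{ and }\ v^i\le v^h+\Delta\quad\forall h\in J.
\end{equation}

\paradot{The price of rank $r$}
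Hedge has regret at most $\sqrt{Tk^i/2}$ if it is tuned with knowledge
of $k^i$. For $0<\kappa<K$, let $\rho_r=\rho_r(T,\kappa,K)$ be the
infimum of all $\rho>0$ such that some master of rank $r$ guarantees
\[
  R_T^i\;\le\;\rho\sqrt{Tk^i/2}
  \qquad\mbox{for all $i$ with }\kappa\le k^i\le K.
\]
Let $\bar\rho_r$ be the same quantity for plain masters. Throughout,
\[
  \Lambda:=(K/\kappa)^{1/(4r)},\qquad\lambda:=\ln\Lambda,\qquad
  D:=\min\{r,\lceil\lambda\rceil\}.
\]

\section{Lower Bounds for Tuned Learning Rates}\label{secPlain}

If a master neglects an expert, the adversary can increase the regret
against that expert almost for free. The master can therefore be forced
to attend to $r+1$ given experts at once, and then two of them share a
learning rate. This rate must be large, so that the more complex of the
two can make up for its complexity. It must also be small, so that the
simpler one is not displaced by a lucky expert lying between them.
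Lucky experts come from the classical coin-flipping construction
\cite{CB97}. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}[Two experts share a rate]\label{lemShare}
Fix experts $i_0<\ldots<i_r$ and numbers $c_0,\ldots,c_r\ge1$, and put
$\Delta_j=\ln(16r(r+1)c_j)$. For $0\le j<r$, let $H_j$ be a set of
experts strictly between $i_j$ and $i_{j+1}$ with largest complexity
$\bar k_j$, and let $\gamma_j\ge0$ satisfy
\begin{equation}\label{eqLucky}
  \Phi(2\gamma_j+4)^{|H_j|}\le\frac1{2r}.
\end{equation}
The following holds for all sufficiently large $T$. If a plain master
of rank $r$ guarantees $R_T^{i_j}\le c_j\sqrt T$ for $j=0,\ldots,r$,
then there are $j<j'$ and $x\ge0$ with
\begin{equation}\label{eqShare}
  x(\gamma_j-c_j)\le\bar k_j-k^{i_j}+\Delta_j
  \qquad\mbox{and}\qquad
  x(c_{j'}-\gamma_j)\ge k^{i_{j'}}-\bar k_j-\Delta_{j'}.
\end{equation}
\end{lemma}

\paradot{Proof}
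Any history can be continued with zero losses. Hence the guarantee
implies $R_t^{i_j}\le c_j\sqrt T$ for all $t\le T$.

In the first $T'=T-\lceil T^{2/3}\rceil$ steps, give the experts in the
sets $H_j$ independent fair 0/1 losses, and all other experts loss
$\frac12$. Then $\ell_{1:t}-t/2$ is a martingale with increments of
modulus at most $\frac12$. By Chebyshev's inequality,
$\ell_{1:T'}<T'/2-\sqrt T$ has probability at most $\frac14$. By the
central limit theorem, the probability that no $h\in H_j$ has
$s_{1:T'}^h\le T'/2-(\gamma_j+2)\sqrt T$ tends to the left side of
(\ref{eqLucky}). For large $T$ we can therefore fix a realization, and
experts $h_j\in H_j$, with
\[
  R_{T'}^{i_j}\ge-\sqrt T\quad(0\le j\le r)
  \qquad\mbox{and}\qquad
  R_{T'}^{h_j}\ge(\gamma_j+1)\sqrt T\quad(0\le j<r).
\]

Put $\delta_j=1/(8(r+1)c_j)$. In the following steps, as long as there
is a $j$ with $p_t^{i_j}\le\delta_j$, give one such $i_j$ loss 0 and all
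other experts loss 1. This raises the regret against $i_j$ by at least
$\frac12$, and lowers every other regret by at most $\delta_j$. Let
$n_j$ count the steps spent on $i_j$. We show by induction that always
$n_j\le8c_j\sqrt T$ for all $j$. If this holds now, then the total
amount by which any regret has been lowered is at most
$\sum_jn_j\delta_j\le\sqrt T$. Hence
$c_j\sqrt T\ge n_j/2-2\sqrt T$, which gives $n_j\le6c_j\sqrt T$. So the
claim survives one more step.

Thus there are only $O(\sqrt T)$ such steps, and for large $T$ we reach
a step $t\le T$ with $p_t^{i_j}>\delta_j$ for all $j$. At that time
$R_{t-1}^{h_j}\ge\gamma_j\sqrt T$. By (\ref{eqRank}), each $i_j$ has
probability at least $\delta_j/(2r)=e^{-\Delta_j}$ in some component.
Two of the $r+1$ experts, say $i_j$ and $i_{j'}$ with $j<j'$, have this
property in the same component. Its interval $J$ then contains $h_j$.
Let $\eps$ be its rate and $x=\eps\sqrt T$. Up to a common constant, the
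score of expert $i$ is $k^i-\eps R_{t-1}^i$. So (\ref{eqLead}) yields
\[
  k^{i_l}-xc_l\;\le\;\bar k_j-x\gamma_j+\Delta_l
  \qquad\mbox{for }l\in\{j,j'\},
\]
which is (\ref{eqShare}).\qed

\begin{theorem}[Linear dependence on the complexity]\label{thLinear}
Consider any infinite class with any weights. Fix $r$ and numbers
$c^i\ge1$. Suppose that for infinitely many $T$ some plain master of
rank $r$ guarantees $R_T^i\le c^i\sqrt T$ for all $i$. Then
\[
  \liminf_{i\to\infty}\,c^i/k^i\;>\;0.
\]
\end{theorem}

\paradot{Proof}
Assume the contrary. We choose $i_0,H_0,i_1,\ldots,i_r$ in this order,
with $i_0=1$ and $c_j=c^{i_j}$. Given $i_j$, put $\gamma_j=c_j+1$ and
take a finite set $H_j$ beyond $i_j$ that is large enough for
(\ref{eqLucky}). Let $X_j=\bar k_j+\Delta_j$. Since $k^i/c^i$ is
unbounded, there is an $i_{j+1}$ beyond $H_j$ with
\[
  k^{i_{j+1}}-\Delta_{j+1}\;>\;(1+c_{j+1})\max_{l\le j}X_l.
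\]
Now apply Lemma~\ref{lemShare}. The first inequality of (\ref{eqShare})
gives $x\le X_j$. The second then gives
$k^{i_{j'}}-\Delta_{j'}\le(1+c_{j'})X_j$, a contradiction.\qed

The bound $\sqrt T(k^i+2)$ of \cite[Thm.6(i)]{HP04} is thus of optimal
order for FPL, whatever function of the past losses is used as the
rate. In particular, direct FPL is not always as good as the hierarchy.

\section{Lower Bounds for Arbitrary Multiplicative Updates}
\label{secGeneral}

The preceding construction fails against general masters. A step in
which only one expert has loss 0 marks that expert, and by reweighting
this step the master can give it any probability it likes. We therefore
replace single experts by \emph{teams}, whose advantage is spread thinly
over many steps and many members. The lucky experts are replaced by
\emph{decoys}, among which there is a lucky one for every reweighting
of the past.

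The decoys come from the following lemma. Statements of this kind are
known from the theory of random polytopes \cite{DFM92,LPRT05}. We include
a proof of the form we need.

\begin{lemma}[Few sign vectors span a large body]\label{lemHull}
For $T\ge2$ and $\beta>0$ there is a set $V\subseteq\{\pm1\}^T$ with
$|V|\le\lceil144\,T^2e^{4\beta^2}\rceil$ whose convex hull contains all
$z\in[-1,1]^T$ with $\|z\|\le\beta$.
\end{lemma}

\paradot{Proof}
By the separation theorem, it suffices that $V$ meets
$H=\{\xi\in\{\pm1\}^T:\theta\scp\xi\ge\theta\scp z\}$ for every such $z$
and every $\theta\in\SetR^T$. We first bound the uniform probability
$U(H)$ from below.

Let $z'_t=z_t$ if $|z_t|\le\frac12$. Otherwise let $z'_t\in\{\pm1\}$
satisfy $\theta_tz'_t=|\theta_t|$. Then $\theta\scp z'\ge\theta\scp z$
and $\|z'\|\le2\beta$. Let $P$ be the product measure on $\{\pm1\}^T$
with mean $z'$, and let $W=\theta\scp(\xi-z')$. Under $P$, the summands
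of $W$ are independent and centered, and each nonzero one has kurtosis
$(1+3z_t^2)/(1-z_t^2)\le3$. Hence $E[W^4]\le3E[W^2]^2$. If $W$ is not
almost surely zero, the Cauchy--Schwarz and H\"older inequalities give
\[
  E[W^2]\,P[W>0]\;\ge\;E[W_+]^2\;=\;\tfrac14E[|W|]^2
  \;\ge\;\frac{E[W^2]^3}{4E[W^4]}\;\ge\;\frac{E[W^2]}{12}.
\]
In either case $P(H)\ge\frac1{12}$. Since
$dP/dU=\prod_t(1+z'_t\xi_t)$, another application of Cauchy--Schwarz
shows
\[
  \tfrac1{144}\;\le\;P(H)^2\;\le\;U(H)\prod_t(1+{z'_t}^2)
  \;\le\;U(H)\,e^{4\beta^2}.
\]
So $\lceil144\,T^2e^{4\beta^2}\rceil$ independent uniform points all miss
$H$ with probability at most $e^{-T^2}$. Half-spaces cut out at most
$2\sum_{l=0}^T\binom{2^T-1}{l}\le2^{T^2}$ different subsets of
$\{\pm1\}^T$ \cite{Cov65}. A union bound completes the proof.\qed

From now on we need sufficiently many experts of each complexity. We
assume that the class is infinite and
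\begin{equation}\label{eqW}
  k^i\le2\ln(i+1)\qquad\forall i,
\end{equation}
as in the standard example of \cite{HP04}.

\begin{theorem}[Lower bound for rank $r$]\label{thMain}
Assume (\ref{eqW}). Let $T\ge2$, $m>r\ge1$ and
$\tau=\lceil T(1-r/m)\rceil$. Let $\kappa_1,\ldots,\kappa_m$ and
$\beta_1,\ldots,\beta_m$ be positive numbers with
\begin{equation}\label{eqCond}
  \kappa_1\ge8\ln T,\qquad
  \kappa_j\le\beta_j^2\le\tau\ \ (j\le m),\qquad
  \kappa_{j+1}\ge100\,\beta_j\beta_{j+1}\ \ (j<m).
\end{equation}
Then for every master of rank $r$ there are a sequence of 0/1 losses,
an index $j$ and an expert $i$ such that
\[
  \kappa_j\le k^i\le3\kappa_j
  \qquad\mbox{and}\qquad
  R_T^i\;\ge\;\tfrac1{40}\,\beta_j\sqrt\tau.
\]
\end{theorem}

\paradot{Proof}
From (\ref{eqCond}) we get $\beta_{j+1}\ge100\beta_j$ and
$\kappa_{j+1}\ge10^4\beta_j^2\ge10^4\kappa_j$. Since $\beta_1\ge1$ and
$\beta_m^2\le T$, it follows that $10^{4(m-1)}\le T$. In particular
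\begin{equation}\label{eqSmall}
  T\ge10^4,\qquad m\le\ln T,\qquad 64r\le8\ln T\le\beta_1^2.
\end{equation}
All losses will be 0 or 1. We describe them by the \emph{rewards}
$y_t^i=1-2s_t^i\in\{\pm1\}$.

\step{Teams and decoys}
Let $Q$ be the power of two with $T\le Q<2T$, and let $F$ be the field
with $Q$ elements. Fix distinct elements $f_1,\ldots,f_T\in F$ and a
function $\chi:F\to\{\pm1\}$ with mean zero. \emph{Team $j$} consists of
the $Q^2$ experts that follow index $\lceil e^{\kappa_j}\rceil$. Label
its members by the pairs $(u,w)\in F^2$, and put
\[
  X_t(u,w)=uf_t+w,\qquad\xi_t(u,w)=\chi(X_t(u,w)).
\]
For a uniformly chosen member, $X_1,\ldots,X_T$ are uniform on $F$ and
pairwise independent. The members have indices with
$e^{\kappa_j}\le i\le2e^{\kappa_j}-1$, so $\kappa_j\le k^i\le3\kappa_j$.

For $j<m$, team $j$ is directly followed by its \emph{decoys}. There is
one decoy for each vector $\xi=(\xi_1,\ldots,\xi_T)$ in the set $V$ that
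Lemma~\ref{lemHull} provides for radius $2\beta_j$. As
$e^{\beta_j^2}\ge T^8$, there are at most $e^{17\beta_j^2}$ of them, and
their indices satisfy $i+1\le e^{18\beta_j^2}$. Hence they precede team
$j+1$ and have complexity at most $36\beta_j^2$. Experts that are neither
team members nor decoys always receive loss 1.

Let $\alpha_j$ be the power of two with
\[
  \frac{\beta_j}{8\sqrt\tau}\;<\;\alpha_j\;\le\;\frac{\beta_j}{4\sqrt\tau}.
\]
Then $1/Q\le\alpha_j\le\frac14$. For each $j$, fix a partition of $F$
into $1/\alpha_j$ \emph{cells} of equal size.

\step{The losses}
In step $t$, the history determines $p_t$, and we fix components
$g_1,\ldots,g_r$ satisfying (\ref{eqRank}). We say that $g_a$
\emph{covers} expert $i$ if $g_a^i\ge T^{-6}$. It \emph{serves} a team
if it covers at least a fraction $1/(4r)$ of the members. A team is
\emph{free} if no component serves it.

First give each team member and each decoy the provisional reward
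$\sigma_t\xi_t$. Here the common sign $\sigma_t\in\{\pm1\}$ is chosen so
that the master's provisional loss is at least $\frac12$. This is
possible because the average over both signs is at least $\frac12$.

Then \emph{help} every free team $j$ that has so far been helped fewer
than $\tau$ times, as follows. Less than a quarter of its members are
covered by any component, and half of its members have provisional
reward $-1$. So at least a quarter are uncovered and have provisional
reward $-1$. Choose a cell $S_t$ such that at least a fraction
$\alpha_j$ of these members satisfy $X_t\in S_t$, and change the reward
of those that do to $+1$. All other provisional rewards become final.

\step{Large parts of a team have a short mean reward vector}
Let $A$ be a subset of team $j$ of relative size at least $1/(4r)$. Let
$b\in[-1,1]^{t-1}$ be the average of $y^i=(y_1^i,\ldots,y_{t-1}^i)$ over
$i\in A$. We claim that
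\begin{equation}\label{eqShort}
  \|b\|\le\beta_j.
\end{equation}
Regard all quantities as functions on the team with its uniform
distribution. Let $\zeta_{t'}$ be the indicator of $X_{t'}\in S_{t'}$ if
the team was helped in step $t'$, and zero otherwise. Then
\[
  0\;\le\;y_{t'}-\sigma_{t'}\xi_{t'}\;\le\;2\zeta_{t'}.
\]
Averaging over $A$ is the inner product with the normalized indicator
of $A$, whose $L^2$-norm is at most $2\sqrt r$. By pairwise
independence, the functions $\sigma_{t'}\xi_{t'}$ are orthonormal. By
Bessel's inequality, the vector of their averages over $A$ has norm at
most $2\sqrt r$. Likewise, for the at most $\tau$ helped steps, the
functions $\zeta_{t'}-\alpha_j$ are orthogonal and have $L^2$-norm at
most $\frac12$. So the vector of averages of the $\zeta_{t'}$ has norm
at most $\alpha_j\sqrt\tau+\sqrt r$. With (\ref{eqSmall}) we obtain
$\|b\|\le4\sqrt r+2\alpha_j\sqrt\tau\le\beta_j$.

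\step{No component serves two teams}
Suppose that a component serves teams $j<j'$ in step $t$. Every
function on $\{0,1\}$ is affine. Up to a common constant, the scores of
the component therefore have the form $v^i=k^i-\theta\scp y^i$ with
$\theta\in\SetR^{t-1}$. Let $v^*=\inf_{h\in J}v^h$, which is finite. By
(\ref{eqLead}) and $6\ln T\le\kappa_j$, every covered expert has a score
in $[v^*,v^*+\kappa_j]$.

Let $b$ and $b'$ be the mean reward vectors of the covered members of
teams $j$ and $j'$. Averaging their scores, and using the bounds on
their complexities, gives
\[
  -\theta\scp b\le v^*+\kappa_j,\qquad
  3\kappa_j-\theta\scp b\ge v^*,\qquad
  \kappa_{j'}-\theta\scp b'\le v^*+\kappa_j.
\]
The last two inequalities imply
$\theta\scp(b'-b)\ge\kappa_{j'}-4\kappa_j\ge\kappa_{j'}/2$.

Now move a small distance from $b$ towards $b'$. Put
$\mu=\beta_j/\beta_{j'}<1$ and $z=(1-\mu)b+\mu b'$. Then
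$z\in[-1,1]^{t-1}$, and $\|z\|\le2\beta_j$ by (\ref{eqShort}). The body
in Lemma~\ref{lemHull} is invariant under sign changes and contains $z$
padded with zeros. So $z$ is a convex combination of the reward vectors
of the decoys of team $j$, and one of these decoys $h$ has
$\theta\scp y^h\ge\theta\scp z$. It lies between the two teams, hence in
$J$. Therefore
\[
  v^*\;\le\;v^h\;\le\;36\beta_j^2-\theta\scp b-\mu\,\theta\scp(b'-b)
  \;\le\;v^*+37\beta_j^2-\frac{\beta_j\kappa_{j'}}{2\beta_{j'}}.
\]
This means $\kappa_{j'}\le74\beta_j\beta_{j'}\le74\beta_{j'-1}\beta_{j'}$,
contradicting (\ref{eqCond}).

\step{The regret}
We have shown that at least $m-r$ teams are free in every step. Hence
some team $j$ is free in at least $\tau$ steps, and is helped exactly
$\tau$ times. Its average loss is at most $\frac12-\alpha_j/4$ in these
steps and equals $\frac12$ in all others. So it has a member $i$ with
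\[
  s_{1:T}^i\;\le\;T/2-\alpha_j\tau/4\;\le\;T/2-\beta_j\sqrt\tau/32.
\]
In each step we change at most $4T^2m$ provisional rewards. Each change
concerns an uncovered expert, whose probability is at most $2rT^{-6}$ by
(\ref{eqRank}). With (\ref{eqSmall}) this gives
$\ell_{1:T}\ge T/2-8rmT^{-3}\ge T/2-\frac1{160}$. The assertion follows
since $\beta_j\sqrt\tau\ge1$.\qed

\section{Hierarchy of Learning Rates}\label{secUpper}

We use the standard bound for Hedge with a constant rate $\eps$
\cite[Ch.2]{CBL06}:
\begin{equation}\label{eqHedge}
  R_T^i\;\le\;k^i/\eps+\eps T/8\qquad\forall i.
\end{equation}
Running $r$ copies of Hedge under a further Hedge gives a plain master
of rank $r$. Parts $(i)$ and $(iii)$ below apply this familiar device
\cite{HP04,KE15,CLW21}. Doubly logarithmic numbers of copies have been
used for adaptive regret in \cite{LH22}. Part $(ii)$ shows that it helps
to restart several times with a shifted grid of rates.

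\begin{theorem}[Upper bounds for rank $r$]\label{thUpper}
For arbitrary weights the following holds.
\begin{itemize}
\item[$i)$]
$\bar\rho_r\le\frac12(\Lambda+\Lambda^{-1})+\sqrt{(\ln r)/\kappa}$.
\item[$ii)$]
If $r\le T$ and $\kappa\ge\ln r$, then $\rho_r\le27\Lambda/\sqrt D$.
\item[$iii)$]
Let $\frac12\le\alpha<1$ and $\omega=\frac\alpha{1-\alpha}$. If
$1+\omega+\ldots+\omega^{r-1}\ge\frac12\log_2T$, then a plain master of
rank $r$ guarantees $R_T^i\le5(1+k^i)^\alpha\sqrt T$ for all $i$.
\end{itemize}
\end{theorem}

\paradot{Proof}
$(i)$ Given grid points $u_1,\ldots,u_r$, let copy $a$ use the rate
$e^{u_a}\sqrt{8\kappa/T}$. The top level uses uniform weights and the
rate that optimizes (\ref{eqHedge}). With $u=\frac12\ln(k^i/\kappa)$,
two applications of (\ref{eqHedge}) give
\begin{equation}\label{eqGrid}
  R_T^i\;\le\;\sqrt{Tk^i/2}\,\min_a\cosh(u-u_a)+\sqrt{T(\ln r)/2}.
\end{equation}
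For $\kappa\le k^i\le K$ we have $u\in[0,2r\lambda]$. Choose
$u_a=(2a-1)\lambda$. Then the minimum is at most
$\cosh\lambda=\frac12(\Lambda+\Lambda^{-1})$.

$(ii)$ Divide time into $D$ epochs $l=0,\ldots,D-1$ of length at most
$2T/D$. In epoch $l$, restart the master of (\ref{eqGrid}) with
$u_a=(2a-1)(\lambda+1)-l$. We have $0\le u+l\le2r(\lambda+1)$. Hence
$\min_a|u-u_a|=\lambda+1-d_l$, where $d_l$ is the distance from $u+l$ to
the nearest multiple of $2(\lambda+1)$. The points $u+l$ have unit
spacing and lie in an interval of length less than $\lambda$, so at most
two such multiples occur. It follows that
$\sum_le^{-d_l}\le4/(1-e^{-1})$ and
$\sum_l\cosh(\lambda+1-d_l)\le18\Lambda$. Summing (\ref{eqGrid}) over
the epochs, and using $\ln r\le k^i$ and $D\le\lambda+1\le\Lambda$, we
get
\[
  R_T^i\;\le\;(18\Lambda+D)\sqrt{Tk^i/D}
  \;\le\;\frac{27\Lambda}{\sqrt D}\sqrt{Tk^i/2}.
\]

$(iii)$ Let $x_1=2$ and $x_{a+1}=2x_a^\omega$. Then $x_a\ge2^a$, and
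$x_r\ge\sqrt T$ by assumption. Copy $a$ uses the rate $x_a/\sqrt T$. The
top level gives it weight $1/(a(a+1))$ and uses the rate $1/\sqrt T$.
For every $a$, (\ref{eqHedge}) yields
\[
  R_T^i/\sqrt T\;\le\;k^i/x_a+x_a/8+\ln(a(a+1))+1/8
  \;\le\;k^i/x_a+2x_a.
\]
We may assume $(1+k^i)^\alpha\le\sqrt T$, since $R_T^i\le T$. Then there
is a least $a\le r$ with $x_a\ge(1+k^i)^{1-\alpha}$. It satisfies
$x_a\le2(1+k^i)^\alpha$, and the claim follows.\qed

\section{Combination of Bounds and Choices for $r$}\label{secComb}

We now show that all three parts of Theorem~\ref{thUpper} are tight,
beginning with general masters.

\begin{theorem}[The price of rank $r$]\label{thPrice}
Assume (\ref{eqW}), $T\ge2$, $8\ln T\le\kappa<K\le\sqrt T$ and
$\Lambda\ge40$. Then
\[
  \frac1{2800}\cdot\frac\Lambda{\sqrt D}\;\le\;\rho_r
  \;\le\;27\cdot\frac\Lambda{\sqrt D}.
\]
\end{theorem}

\paradot{Proof}
The assumptions imply $r\le\ln T$, so Theorem~\ref{thUpper}$(ii)$ gives
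the upper bound. For the lower bound, apply Theorem~\ref{thMain} with
$m=r+\lceil r/D\rceil$. Then $1-r/m\ge1/(D+1)$, so $\tau\ge T/(2D)$.
Define $L$ by $L^{4(m-1)}=K/(3\kappa)$, and put
\[
  \kappa_j=\kappa L^{4(j-1)},\qquad\beta_j=\tfrac1{10}L\sqrt{\kappa_j}.
\]
If $D=r$, then $m-1=r$. Otherwise $D\ge\lambda$ and
$r\le m-1\le r(1+1/D)$. In both cases
$\lambda-1\le r\lambda/(m-1)\le\lambda$. Hence
$\lambda-1-\frac14\ln3\le\ln L\le\lambda$, and so
$10\le\Lambda/4\le L\le\Lambda$.

We check (\ref{eqCond}). Clearly $\beta_j^2\ge\kappa_j$ and
$100\beta_j\beta_{j+1}=\kappa_{j+1}$. From $D\le\Lambda\le K^{1/4}$ we
get $2D\beta_m^2\le\Lambda^3K\le K^2\le T$, so $\beta_m^2\le\tau$.
Theorem~\ref{thMain} now provides an expert with
$\kappa\le\kappa_j\le k^i\le3\kappa_j\le K$ and
\[
  R_T^i\;\ge\;\frac1{40}\cdot\frac\Lambda{40}\sqrt{\frac{k^i}3}
  \sqrt{\frac T{2D}}\;\ge\;\frac\Lambda{2800\sqrt D}\sqrt{Tk^i/2}.
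\]
\qed

For example, with $\kappa=8\ln T$ and $K=\sqrt T$, every master of rank
one misses the bound $\sqrt{Tk^i}$ by a factor polynomial in $T$. For
plain masters we can identify the constant.

\begin{theorem}[The price of $r$ learning rates]\label{thSharp}
Assume $k^i/\ln i\to1$. Fix $r$ and $\Lambda>1$, and let
$K=\Lambda^{4r}\kappa$. Then
\[
  \lim_{\kappa\to\infty}\,\liminf_{T\to\infty}\bar\rho_r
  \;=\;\lim_{\kappa\to\infty}\,\limsup_{T\to\infty}\bar\rho_r
  \;=\;\tfrac12(\Lambda+\Lambda^{-1}).
\]
\end{theorem}

\paradot{Proof}
The upper bound is Theorem~\ref{thUpper}$(i)$. Let $\rho<\Lambda$, and
suppose that $\liminf_T\bar\rho_r<\rho$ along a sequence
$\kappa\to\infty$. We have to show $\rho\ge\frac12(\Lambda+\Lambda^{-1})$.

Choose experts $i_j$ with $k^{i_j}\in[\kappa,K]$ and
$k^{i_j}\sim\kappa\Lambda^{4j}$, and put $c_j=\rho\sqrt{k^{i_j}/2}$. Then
$\Delta_j=O(\ln\kappa)$. Let $H_j=\{N_j+1,\ldots,2N_j\}$ with
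$N_j=\lceil\exp(\kappa\Lambda^{4j+2})\rceil$. Then
$\bar k_j\sim\kappa\Lambda^{4j+2}$, and $H_j$ lies between $i_j$ and
$i_{j+1}$ for large $\kappa$. The maximum of $N$ independent standard
normal variables is $(1+o(1))\sqrt{2\ln N}$ in probability. So
(\ref{eqLucky}) holds with some $\gamma_j\sim\sqrt{\bar k_j/2}$.

Apply Lemma~\ref{lemShare} and divide (\ref{eqShare}) by $\bar k_j$.
Since $\rho<\Lambda$, the first inequality shows that
$x/\sqrt{2\bar k_j}$ stays bounded. Pass to a subsequence along which it
converges to some $z\ge0$, and along which $j$ and $j'$ are constant.
With $u=\Lambda^{-1}$ and $w=\Lambda^{2(j'-j)-1}\ge\Lambda$, we obtain in
the limit
\[
  z(1-\rho u)\le1-u^2\qquad\mbox{and}\qquad z(\rho w-1)\ge w^2-1>0.
\]
Both $1-\rho u$ and $\rho w-1$ are positive. Eliminating $z$ gives
$(w^2-1)(1-\rho u)\le(1-u^2)(\rho w-1)$, that is,
$\rho\ge(w+u)/(1+uw)$. The right side increases with $w$ and equals
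$\frac12(\Lambda+\Lambda^{-1})$ at $w=\Lambda$.\qed

In this regime, adapting the rates to the data gains nothing over a
constant grid, not even in the leading constant. Finally we prove the
table from the introduction.

\begin{theorem}[Least rank for a given regret]\label{thRank}
Assume (\ref{eqW}) and fix $C\ge5$. Let $r_\alpha(T)$ be the least rank
of a master that guarantees $R_T^i\le C(1+k^i)^\alpha\sqrt T$ for all
$i$. Then, as $T\to\infty$,
\begin{itemize}
\item[$i)$] $r_1(T)=1$,
\item[$ii)$] $r_\alpha(T)=(1+o(1))\ln\ln T\big/\ln\frac\alpha{1-\alpha}$
\ for $\frac12<\alpha<1$,
\item[$iii)$] $r_{1/2}(T)=\Theta(\ln T)$.
\end{itemize}
\end{theorem}

\paradot{Proof}
Part $(i)$ is (\ref{eqHedge}) with $\eps=1/\sqrt T$. The upper bounds in
$(ii)$ and $(iii)$ follow from Theorem~\ref{thUpper}$(iii)$.

For the lower bound in $(iii)$, take $\kappa=8\ln T$, $K=\sqrt T$ and
$r=r_{1/2}(T)$. Then $\rho_r\le2C$. By Theorem~\ref{thPrice}, either
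$\Lambda<40$ or $\Lambda/\sqrt{1+\ln\Lambda}\le5600\,C$. So $\Lambda$ is
bounded in terms of $C$, and
$r=\ln(K/\kappa)/(4\ln\Lambda)=\Omega(\ln T)$.

For $(ii)$, let $\omega=\frac\alpha{1-\alpha}>1$, fix $0<\delta<1$, and
let $r\le(1-\delta)\ln\ln T/\ln\omega$. Put $m=r+1$ and
\[
  \kappa_1=8\ln T,\qquad
  \kappa_{j+1}^{1-\alpha}=100\,\kappa_j^\alpha(\ln T)^2,\qquad
  \beta_j=\kappa_j^\alpha\ln T.
\]
Then $\beta_j^2\ge\kappa_j$ and $\kappa_{j+1}=100\beta_j\beta_{j+1}$.
Moreover $\ln\kappa_{j+1}=\omega\ln\kappa_j+O(\ln\ln T)$, so
\[
  \ln\kappa_m=O(\omega^r\ln\ln T)
  =O\big((\ln T)^{1-\delta}\ln\ln T\big)=o(\ln T).
\]
For large $T$ we therefore have $\beta_m^2\le T/m\le\tau$, and
Theorem~\ref{thMain} applies. It gives an expert with
$k^i\le3\kappa_j$ and regret at least
$\frac1{40}\kappa_j^\alpha\sqrt{T/m}\,\ln T$. For large $T$ this exceeds
$C(1+3\kappa_j)^\alpha\sqrt T$. Hence $r<r_\alpha(T)$.\qed

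\section{Miscellaneous}\label{secMisc}

\paradot{Uniform weights and quantile regret}
Consider $n$ experts with equal weights, and product distributions that
range over all of them. The \emph{$\nu$-quantile regret} \cite{CFH09} is
the regret against the $\lceil\nu n\rceil$-th best expert in hindsight.
Parameter-free algorithms keep it at $O(\sqrt{T(1+\ln(1/\nu))})$ for
all $\nu$ at once \cite{OP16,NBC21}. Masters of bounded rank cannot.

\begin{corollary}[Quantile regret at rank $r$]\label{corQuant}
Let $T\ge2$, $\kappa=8\ln T$, $K=\ln n\le\sqrt T$ and $\Lambda\ge40$.
Consider the infimum of all $\rho$ such that a master of rank $r$
guarantees $\nu$-quantile regret at most $\rho\sqrt{T\ln(1/\nu)/2}$ for
all $1/n\le\nu\le T^{-8}$. This infimum lies between
$\Lambda/(2800\sqrt D)$ and $27\Lambda/\sqrt D$.
\end{corollary}

\paradot{Proof}
The bound (\ref{eqHedge}) also holds against the average loss of any set
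of at least $\nu n$ experts, with $\ln(1/\nu)$ in place of $k^i$. So the
proof of Theorem~\ref{thUpper}$(ii)$, applied to the best
$\lceil\nu n\rceil$ experts, gives the upper bound.

For the lower bound, divide the experts into blocks
$i=1,\ldots,\lfloor\sqrt n\rfloor$. Block $i\ge2$ has
$n_i=\lceil n/(i+1)^2\rceil$ members, and block 1 has the remaining
$n_1\ge n/4$. All members of a block receive the same losses. The
complexities $k^i=\ln(n/n_i)$ are nondecreasing, have
$\sum_ie^{-k^i}=1$, and satisfy (\ref{eqW}). Summing (\ref{eqRank}) over
each block turns a master of rank $r$ into a master of rank $r$ for the
blocks. In the proof of Theorem~\ref{thPrice}, all teams and decoys have
indices below $2e^{K/3}\le\lfloor\sqrt n\rfloor$, so that proof applies
to this finite class. The regret against block $i$ is a lower bound on
the quantile regret for $\nu=e^{-k^i}$.\qed

\paradot{Small losses}
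Since $s_{1:T}^i\le T$ and $R_T^i\le T$, a regret bound of order
$\sqrt{s_{1:T}^ik^i}+k^i$ implies one of order $\sqrt{Tk^i}$. So the
small-loss bound for general weights also requires rank $\Omega(\ln T)$.

\paradot{Many calls to FPL}
Theorem~\ref{thMain} stays true if the factor 2 in (\ref{eqRank}) is
replaced by $T$. The only change is in the last estimate, where
$8rmT^{-3}$ becomes $4rmT^{-2}\le\frac1{160}$. By Lemma~\ref{lemFPL},
the master may therefore draw $T/2$ perturbed leaders from each
component in each step, and choose among them by an arbitrary rule.
Theorems~\ref{thPrice} and~\ref{thRank} still apply.

\paradot{Small classes}
Unlike Lemma~\ref{lemShare}, Theorem~\ref{thMain} ties the complexities
to $\ln T$. Some condition of this kind is necessary, because on small
classes reweighting can imitate everything. Take $n$ experts and any
master whose $p_t$ have full support. Among all distributions that agree
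with $p_t$ on the means of $s_1,\ldots,s_{t-1}$, the one closest to the
prior in relative entropy has the form (\ref{eqProd}) with linear
$\phi_{t'}$ \cite{Csi75}. It has the same loss as $p_t$ whenever $s_t$
lies in the span of $s_1,\ldots,s_{t-1}$ and the constant vector. This
fails in at most $n-1$ steps. So a master of rank one matches the given
master up to an additive $n-1$.

\section{Discussion and Open Problems}\label{secConc}

\paradot{Is the hierarchy needed?}
If all experts are weighted by the same multiplicative rule, it is.
Moreover, the rates have to be \emph{mixed}. A master may track any
number of rates, but if it selects one of them from the past losses, it
has rank one. The second proposal of \cite{HP04}, expert-dependent
rates, is consistent with our results, since it uses a different rate
for each complexity. The algorithm of \cite{GSE14} is of this kind.

\paradot{Scope of the lower bounds}
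Our theorems concern a family of algorithms. Weights that are a
nonlinear function of the cumulative loss, such as the exponential of a
square in \cite{CFH09}, lie outside it. So do rates drawn at random from
a large set, and rates that vary continuously with the current
perturbation. The rank is also not a bound on running time, since a
master can sample one component per step.

\paradot{Leading constants}
Theorems~\ref{thUpper}$(ii)$ and~\ref{thSharp} show that restarts beat
every tuning of the rates once $r$ and $\Lambda$ are large. By
Theorem~\ref{thPrice}, no other reweighting gains more than a further
constant factor. We do not know the exact constant for general masters,
even for $r=1$.

\paradot{Components that exchange weight}
A mixture of $r$ product distributions keeps $r$ nonnegative numbers per
expert and updates them by diagonal matrices. Algorithms that shift
weight between their components use general nonnegative matrices, and
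may then have large rank. It is open whether $\Omega(\ln T)$ numbers per
expert are still necessary for regret $\sqrt{Tk^i}$ in this larger
model.

\end{document}
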